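\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\1}{\mathbf{1}}
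\newcommand{\cS}{\mathcal{S}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rL}{\mathrm{L}}

\begin{document}
\title[Barriers for quantum optimal transport]
{The least complexity value of a barrier for the quantum optimal transport problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The interior point method was recently applied to the duals of the classical and quantum optimal transport problems. For two marginals of order $n$, the barriers used have complexity value $n^2$. In the classical problem this can be lowered to $2n-1$. We show that the quantum problem admits no such saving: there is a classical cost for which every barrier of the quantum dual has complexity value above $n^2/2$. We also give a matching lower bound on the number of short steps. On the other hand, the log-determinant barrier is never optimal for large $n$: for every cost we construct a barrier with complexity value $(3/4+o(1))n^2$. We determine the least worst case complexity value asymptotically in two cases. It is $n_1n_2/2$ if only the first of two marginals is prescribed and $n_1\gg n_2\gg1$, and it is $dn^2$ for $d\ge3$ marginals of order $n$.
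\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}
\subsection{The dual of the discrete classical optimal transport problem}
Let $[n]=\{1,\ldots,n\}$, and let $\1$ be a vector of ones. The classical bi-partite optimal transport problem (BPOTP), with marginals $\bp_i\in\R^{n_i}$ and costs $c_{a,j}$, has the dual
\begin{equation}\label{cdual}
\sup\{\bp_1^\top\x+\bp_2^\top\y:\ c_{a,j}-x_a-y_j>0 \textrm{ for all } a,j,\ \ \1^\top\x=\1^\top\y\}.
\end{equation}
To solve such a problem by the interior point method (IPM) one chooses a self-concordant barrier $f$ for its domain. Precision $\delta$ is reached in $O(\sqrt{\theta(f)}\log\frac1\delta)$ iterations as $\delta\to0$, where $\theta(f)$ is the complexity value, or parameter, of $f$ \cite{NN94,Ren01}. The definitions are in Appendix \ref{sec:ipm}. For a convex domain $\rD$ set
\[
\theta^\star(\rD)=\inf\{\theta(f):\ f \textrm{ is a barrier for }\rD\}.
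\]

Friedland \cite{Fri25} applies the IPM to \eqref{cdual} with the logarithmic barrier, whose complexity value is $n_1n_2$. Much better barriers are known here. By a theorem of Lee and Yue \cite{LY21}, which sharpens \cite{NN94},
\begin{equation}\label{univ}
\theta^\star(\rD)\le\dim\rD\quad\textrm{if $\rD$ contains no line}.
\end{equation}
For \eqref{cdual} this gives $n_1+n_2-1$. For a generic cost this is optimal, since the domain has a simple vertex \cite[Proposition 2.3.6]{NN94}. The efficiently computable barrier of Lee and Sidford \cite{LS19} attains this value up to logarithmic factors.

\subsection{The dual of finite dimensional quantum optimal transport}
Denote by $\rH_n$ the real space of Hermitian matrices of order $n$, by $\|\cdot\|_2$ and $\|\cdot\|_F$ the spectral and Frobenius norms, and by $E_{a,b}=\be_a\be_b^\top$ the matrix units. Let $N=n_1\cdots n_d$, and identify $\C^N$ with $\otimes_{i=1}^d\C^{n_i}$. For $X_i\in\rH_{n_i}$ let $\hat X_i\in\rH_N$ act as $X_i$ on the factor $i$ and as the identity on the other factors. Set
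\[
\rL(n_1,\ldots,n_d)=\{\hat X_1+\cdots+\hat X_d:\ X_i\in\rH_{n_i}\}.
\]
This space has dimension $1+\sum_i(n_i^2-1)$. For a subspace $\rL\subset\rH_N$ which contains $I$, and for $C\in\rH_N$, define
\[
\rD(C,\rL)=\{A\in\rL:\ C-A\succ0\},\qquad
\Theta(\rL)=\sup_{C\in\rH_N}\theta^\star(\rD(C,\rL)).
\]
We abbreviate $\Theta(\rL(n_1,\ldots,n_d))$ to $\Theta(n_1,\ldots,n_d)$.

Let $R=(\rho_1,\ldots,\rho_d)$ be density matrices. The quantum multi-partite optimal transport problem (MPOTP) asks for the minimum $\kappa(C,R)$ of $\tr C\rho$ over all $\rho\succeq0$ with marginals $R$. Its dual is \cite{CEFZ23,Fri25}
\begin{equation}\label{qdual}
\kappa(C,R)=\sup\Big\{\sum_{i=1}^d\tr\rho_iX_i:\ \sum_{i=1}^d\hat X_i\in\rD(C,\rL(n_1,\ldots,n_d))\Big\}.
\end{equation}
Under the normalization $\tr X_1=\cdots=\tr X_d$, the domain of \eqref{qdual} is the domain $\rD$ of \cite{Fri25}. That paper uses the barrier $\beta_Q(A)=-\log\det(C-A)$. One has $\theta(\beta_Q)=N$, as is seen along the ray $A=-sI$, $s\to\infty$. After adding the barrier of a ball, this yields $O(n\log\frac1\delta)$ iterations for $d=2$ and $n_1=n_2=n$ \cite[Theorem 4.5]{Fri25}.

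We shall also consider the bi-partite problem in which only the first marginal is prescribed. Its dual domain is $\rD(C,\rL_1(n_1,n_2))$, where
\[
\rL_1(n_1,n_2)=\{X\otimes I_{n_2}:\ X\in\rH_{n_1}\},\qquad \Theta_1(n_1,n_2)=\Theta(\rL_1(n_1,n_2)).
\]
This domain also arises in linear optimization over quantum channels, and in the definition of the conditional min-entropy \cite{KRS09}.

\subsection{Our contribution}
We ask whether $\beta_Q$ is as wasteful as its classical counterpart. That is, how large is $\Theta(n,n)$?

We are not aware of earlier work on this question. Optimal barriers are known for homogeneous cones \cite{GT98}, and for several cones of quantum information theory \cite{FS23,HSF24}. Those results do not determine $\theta^\star$ for a section of such a cone, as \eqref{cdual} shows. The bound \eqref{univ} gives $2n^2-1$, which is worse than $\theta(\beta_Q)=n^2$. Thus the question is not settled by barriers whose complexity value is governed by the number of variables, see \cite{LS19} and the recent matrix version \cite{SZ26}. In the other direction, restricting to diagonal $X_1,X_2$, or to a copy of a semidefinite cone, gives lower bounds which are only linear in $n$.

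Our first result is that $\beta_Q$ is optimal within a factor of two in the worst case. This happens already for diagonal costs, that is, for the costs of \eqref{cdual}.

\begin{theorem}\label{thm:lower}
Let $n_1,n_2\ge2$ and $\rL=\rL(n_1,n_2)$.
\begin{enumerate}[(a)]
\item There is a diagonal $C$ such that $\theta^\star(\rD(C,\rL))>n_1n_2/2$. Furthermore, $\Theta(n,n)\ge n(n+1)/2$.
\item For $n_1=n_2=n$ there is a diagonal $C$ with entries $0$ and $1$ such that $\theta^\star(\rD(C,\rL))\ge n^2e^{-O(\sqrt{\log n})}$.
\end{enumerate}
\end{theorem}

Auxiliary variables do not help, see Corollary \ref{cor:lift}. The next theorem shows that a barrier with a smaller complexity value cannot improve the order of the iteration count in \cite[Theorem 4.5]{Fri25}, for any method that takes short steps. Here $\|\cdot\|_W$ is the norm given by the Hessian of the barrier at $W$.

\begin{theorem}\label{thm:steps}
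Let $n\ge2$ and $\rL=\rL(n,n)$. There exist an orthogonal projection $C$ and positive definite density matrices $\rho_1,\rho_2$ with the following property. Let $\rB\subset\rL$ be a bounded convex domain containing $0$, for example the ball used in \cite{Fri25}. Let $f$ be a barrier for $\rD_1=\rD(C,\rL)\cap\rB$ with $\theta(f)\le n^2+1$, and let $W_0\in\rD_1$. If $\delta>0$ is small enough, then every sequence $W_0,\ldots,W_T$ with $\|W_{i+1}-W_i\|_{W_i}\le\frac12$, whose last term solves \eqref{qdual} within precision $\delta$, satisfies
\[
T\ge\frac n2\log\frac1\delta.
\]
\end{theorem}

Our second main result is that $\beta_Q$ can nevertheless be improved by a constant factor, for all costs. Let $\Gr(k,n)$ be the Grassmannian of $k$-dimensional subspaces of $\C^n$, with its unitarily invariant probability measure. Denote by $Z_K$ the compression of $Z\in\rH_N$ to a subspace $K$.

\begin{theorem}\label{thm:upper}
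For each $\gamma\in(0,\frac14)$ there is $n_0$ such that the following holds. Let $K_i\in\Gr(\lfloor(\frac12-\gamma)n_i\rfloor,n_i)$, $i\in[2]$, be independent random subspaces. Assume that either
\begin{enumerate}[(a)]
\item $\rL=\rL(n_1,n_2)$, $K=K_1\otimes K_2$ and $n_1,n_2\ge n_0$, or
\item $\rL=\rL_1(n_1,n_2)$, $K=\C^{n_1}\otimes K_2$ and $n_2\ge n_0$.
\end{enumerate}
Define
\begin{equation}\label{defF}
F(Z)=-\log\det Z+(1-\gamma)\,\E\log\det Z_K,\qquad Z\succ0.
\end{equation}
Then for every $C\in\rH_N$ the function $f(A)=(1+\gamma)^2F(C-A)$ is a barrier for $\rD(C,\rL)$, and
\[
\theta(f)\le(1+\gamma)^2\big(n_1n_2-(1-\gamma)\dim K\big).
\]
\end{theorem}

In case (b) the new barrier is asymptotically optimal when $n_1\gg n_2$.

\begin{corollary}\label{cor:main}
\begin{enumerate}[(a)]
\item As $\min(n_1,n_2)\to\infty$,
\[
\tfrac12\,n_1n_2<\Theta(n_1,n_2)\le\big(\tfrac34+o(1)\big)n_1n_2.
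\]
\item As $n_2\to\infty$ and $n_2/n_1\to0$,
\[
\Theta_1(n_1,n_2)=\big(\tfrac12+o(1)\big)n_1n_2.
\]
\end{enumerate}
\end{corollary}

For three or more marginals it is the bound \eqref{univ} which is asymptotically sharp.

\begin{theorem}\label{thm:multi}
\begin{enumerate}[(a)]
\item If $n_2\ge4n_1$ then $\Theta_1(n_1,n_2)=n_1^2$.
\item Let $d\ge3$ and $n_1=\cdots=n_d=n$. Assume that $q=\lceil(4n)^{1/(d-1)}\rceil<n$. Then
\[
d(n-q)^2\le\Theta(n,\ldots,n)\le d(n^2-1)+1.
\]
In particular, $\Theta(n,\ldots,n)=(1-O(n^{-1/2}))\,dn^2$, uniformly in $d\ge3$.
\end{enumerate}
\end{theorem}

We do not know the correct constant in part (a) of Corollary \ref{cor:main}. We also make no claim about the number of flops needed to evaluate \eqref{defF}.

The proofs use the following earlier ideas. The lower bounds rest on an approximate form of the simple vertex argument of \cite[Proposition 2.3.6]{NN94}, see also \cite[Section 5.4]{Nes18}. The quadratic exponents in our costs are adapted from Strassen's degeneration of matrix multiplication to a diagonal tensor \cite{Str87}. Part (b) of Theorem \ref{thm:lower} uses the graphs of Ruzsa and Szemer\'edi \cite{RS78}. Cancelling the determinant of a principal block is the device behind the barrier for the epigraph of the spectral norm \cite[Section 5.4]{NN94}. In \eqref{defF} the block is random. We prove self-concordance by showing that two sets of subspaces of almost half the dimension, neither of small measure, contain an orthogonal pair.

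\subsection{Brief survey of the contents}
Section \ref{sec:general} gives two criteria for a lower bound on $\theta^\star(\rD(C,\rL))$. Section \ref{sec:bplower} applies them to the quantum BPOTP. Subsection \ref{subsec:diag} proves Theorem \ref{thm:lower}, and subsection \ref{subsec:steps} proves Theorem \ref{thm:steps}.

Section \ref{sec:bpupper} treats the new barrier. Subsection \ref{subsec:orth} contains the result on orthogonal pairs, and subsection \ref{subsec:sc} proves Theorem \ref{thm:upper} and Corollary \ref{cor:main}. Section \ref{sec:mp} proves Theorem \ref{thm:multi}. Appendix \ref{sec:ipm} collects the facts on barriers that we need.

\section{Lower bounds for the complexity value}\label{sec:general}
In this section $\rL\subset\rH_N$ is a subspace containing $I$, and $\sigma\in(0,\frac13]$. Given $A_1,\ldots,A_k\in\rL$ we write $A(\x)=\sum_i x_iA_i$ for $\x\in\R^k$, and
\[
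k_\sigma(\theta)=k\big(1-2\sigma(\theta+2)\big).
\]
Considering the cases $\theta\le k$ and $\theta>k$ we see that
\begin{equation}\label{ksigma}
\theta\ge k_\sigma(\theta)\ \Rightarrow\ \theta\ge k-2\sigma k(k+2).
\end{equation}

\subsection{Degeneration to a diagonal}
\begin{definition}
We say that $\rL$ \emph{degenerates to a diagonal of order $k$} if for every $\eta>0$ there exist $V\in\C^{N\times k}$ and $A_1,\ldots,A_k\in\rL$ such that
\begin{equation}\label{degen}
\sum_{i=1}^k\|V^*A_iV-E_{i,i}\|_2\le\eta.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:cone}
Assume that \eqref{degen} holds with $\eta=\sigma/4$. Let $C$ be the orthogonal projection whose kernel is the range of $V$. Let $\rB\subset\rL$ be a convex domain containing $0$, and let $f$ be a barrier for $\rD_1=\rD(C,\rL)\cap\rB$, with $\theta=\theta(f)$.
\begin{enumerate}[(a)]
\item The inequality $\theta\ge k_\sigma(\theta)$ holds. Consequently, if $\rL$ degenerates to a diagonal of order $k$ then $\Theta(\rL)\ge k$.
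\item Suppose that $\rB$ is bounded. There is a constant $c$ such that for all small $\delta>0$,
\[
A\in\rD_1,\quad \tr V^*AV\ge-\delta\quad\Rightarrow\quad f(A)\ge k_\sigma(\theta)\log\tfrac1\delta-c.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{degen},
\begin{equation}\label{VAV}
\|V^*A(\x)V-\diag(\x)\|_2\le\tfrac\sigma4\|\x\|_\infty.
\end{equation}
Set $J=A(\1)$ and $H_i=(1+2\sigma)A_i$. Each of the matrices $J$ and $J+\sigma^{-1}H_i$ has the form $A(\x)$, where all coordinates of $\x$ lie in $[1,2/\sigma]$. By \eqref{VAV} these matrices are positive definite on $\ker C$. Taking Schur complements, we find $s_0>0$ such that
\begin{equation}\label{inside}
-2sJ\in\rD_1,\quad -2s(J+\sigma^{-1}H_i)\in\rD_1\qquad\textrm{for } 0<s\le s_0,\ i\in[k].
\end{equation}
In particular, $0$ lies in the closure of $\rD_1$.

Let $\delta\ge0$, and let $A$ be a point of this closure with $\tr V^*AV\ge-\delta$. As $-V^*AV=V^*(C-A)V\succeq0$, the diagonal entries of $-V^*AV$ are at most $\delta$. Assume that $s>0$ and $\delta/\sigma\le s\le s_0$, and set $P_s=\frac12A-sJ$. By \eqref{inside} and convexity, $P_s$ and $P_s-\sigma^{-1}sH_i$ lie in $\rD_1$.

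Next, $J-H_i=A(\x)$, where $x_i=-2\sigma$ and $\|\x\|_\infty\le1$. Hence the $(i,i)$ entry of $V^*(C-P_s-sH_i)V$ is at most $\frac\delta2+s(-2\sigma+\frac\sigma4)<0$. Thus $P_s+sH_i\notin\rD_1$. Part (d) of Lemma \ref{lem:barrier} gives $f'(P_s)[sH_i]\ge1-2\sigma(\theta+1)$. Sum on $i$ to obtain
\begin{equation}\label{slope}
f'(P_s)[sJ]\ge k\,\frac{1-2\sigma(\theta+1)}{1+2\sigma}\ge k_\sigma(\theta).
\end{equation}

\noindent (a) Take $A=0$ and $\delta=0$. Then $sJ=0-P_s$, so the left side of \eqref{slope} is at most $\theta$ by part (c) of Lemma \ref{lem:barrier}. For the second claim take $\rB=\rL$, use \eqref{ksigma}, and let $\sigma\to0$.

\noindent (b) By \eqref{slope}, $\frac{d}{ds}f(P_s)\le-k_\sigma(\theta)/s$. For $\delta<\sigma s_0$ this gives
\[
f(P_{\delta/\sigma})\ge f(P_{s_0})+k_\sigma(\theta)\log\frac{\sigma s_0}{\delta}.
\]
The convex function $f$ is bounded below on the bounded set $\rD_1$. Finally, $P_s$ is the midpoint of $A$ and $-2sJ$, so $f(P_s)\le f(A)+\theta\log2$ by part (c) of Lemma \ref{lem:barrier}.
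\end{proof}

\subsection{Sections close to a cube}
The cost in Lemma \ref{lem:cone} need not be diagonal. The following criterion applies to a given cost.

\begin{lemma}\label{lem:cube}
Let $M_1,\ldots,M_k\in\rH_N$ satisfy $\|M_i\|_2=\lambda_{\max}(M_i)=1$, and $M_iM_j=0$ for $i\ne j$. Assume that $C\succ0$ and $A_1,\ldots,A_k\in\rL$ satisfy
\begin{equation}\label{cube}
\sum_{i=1}^k\|C^{-1/2}A_iC^{-1/2}-M_i\|_2\le\eta.
\end{equation}
\begin{enumerate}[(a)]
\item Let $\bu_i$ be unit vectors with $M_i\bu_i=\bu_i$. Then $V=C^{-1/2}[\bu_1\cdots\bu_k]$ satisfies \eqref{degen}.
\item Let $\eta\le\sigma^2/2$. Then $\rD(C,\rL)$ contains the set $\mathrm{Q}=\{A(\x):\|\x\|_\infty\le1-\sigma^2\}$. Every convex domain $\rD'$ with $\mathrm{Q}\subset\rD'\subset\rD(C,\rL)$ satisfies $\theta^\star(\rD')\ge k-2\sigma k(k+2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The vectors $\bu_i$ are orthonormal, and $M_i\bu_j=0$ for $i\ne j$.

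\noindent (b) We have $\max_ix_i\le\lambda_{\max}(\sum_ix_iM_i)\le\|\x\|_\infty$. Hence
\[
\max_ix_i-\eta\|\x\|_\infty\le\lambda_{\max}(C^{-1/2}A(\x)C^{-1/2})\le(1+\eta)\|\x\|_\infty.
\]
Therefore $\mathrm{Q}\subset\rD(C,\rL)$, while $A(\x)\notin\rD(C,\rL)$ if $\max_ix_i=\|\x\|_\infty=1+\sigma^2$.

Let $f$ be a barrier for $\rD'$, and let $\theta=\theta(f)$. Set $P=(1-\sigma)A(\1)$ and $H_i=\sigma(1+\sigma)A_i$. Then $P$ and $P-\sigma^{-1}H_i$ lie in $\mathrm{Q}$, and $P+H_i\notin\rD'$. Furthermore,
\[
P+\frac{1-\sigma}{1+\sigma}\sum_{i=1}^kH_i=(1-\sigma^2)A(\1)\in\mathrm{Q}.
\]
Parts (c) and (d) of Lemma \ref{lem:barrier} yield
\[
\theta\ge\frac{1-\sigma}{1+\sigma}\sum_{i=1}^kf'(P)[H_i]\ge k\,\frac{1-\sigma}{1+\sigma}\big(1-2\sigma(\theta+1)\big)\ge k_\sigma(\theta).
\]
Now use \eqref{ksigma}.
\end{proof}

\section{Quantum bi-partite optimal transport and its lower bounds}\label{sec:bplower}
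We call $(a,j)\in[n_1]\times[n_2]$ the cell in row $a$ and column $j$. It indexes the vector $\be_a\otimes\be_j$, and the entry $c_{a,j}$ of a diagonal cost. Set $S_{a,b}=E_{a,b}+E_{b,a}$ for $a\ne b$, and $S_{a,a}=E_{a,a}$. For a diagonal $C\succ0$,
\begin{equation}\label{scaled}
C^{-1/2}(S_{a,b}\otimes I)C^{-1/2}=\sum_{j=1}^{n_2}(c_{a,j}c_{b,j})^{-1/2}\,S_{a,b}\otimes E_{j,j}.
\end{equation}
A similar formula holds for $I\otimes S_{j,l}$. We shall choose $C$ so that many of these sums are dominated by one term, and the dominant terms occupy disjoint sets of cells.

\subsection{Diagonal costs with a quadratic complexity value}\label{subsec:diag}
Assume that $n_1\ge n_2\ge2$, and let $m=n_1-n_2$. Call the cell $(a,j)$ \emph{upper} if $a\le j+m$, and \emph{lower} otherwise. Reverse the order of the upper cells in each column, and of the lower cells in each row. This is the involution
\begin{equation}\label{invol}
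(a,j)\mapsto\begin{cases}(j+m+1-a,\ j)&\textrm{if $(a,j)$ is upper},\\ (a,\ a-m-j)&\textrm{if $(a,j)$ is lower}.\end{cases}
\end{equation}
Let $k$ be the number of its orbits. To an upper orbit $\{(a,j),(b,j)\}$ attach the matrix $S_{a,b}\otimes E_{j,j}$. To a lower orbit $\{(a,j),(a,l)\}$ attach $E_{a,a}\otimes S_{j,l}$. Orbits of one cell are included. Denote these matrices by $M_1,\ldots,M_k$. They satisfy the assumptions of Lemma \ref{lem:cube}, because the orbits are disjoint.

\begin{lemma}\label{lem:stair}
\begin{enumerate}[(a)]
\item One has $k>n_1n_2/2$, and $k=n(n+1)/2$ if $n_1=n_2=n$. There are at least $n_1n_2/2-n_2^2/4$ upper orbits.
\item For every $\eta>0$ there exist a diagonal $C\succ0$ and $A_1,\ldots,A_k\in\rL(n_1,n_2)$ which satisfy \eqref{cube}. For the upper orbits $A_i\in\rL_1(n_1,n_2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every orbit has at most two cells, and the cell $(m+2,1)$ is fixed. For $m=0$ we have
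\[
k=\sum_{j=1}^n\Big(\Big\lceil\frac j2\Big\rceil+\Big\lceil\frac{j-1}2\Big\rceil\Big)=\sum_{j=1}^nj.
\]
The last claim holds since there are $n_2(n_2-1)/2$ lower cells.

\noindent (b) Let $\mu=4n_1^2$, and define
\begin{align*}
u(a,j)&=(2a-j-m-1)^2-2\mu a,\\
v(a,j)&=(2j-a+m)^2-\mu(2j+2m+1),\\
w(a,j)&=\max\big(u(a,j),v(a,j)\big).
\end{align*}
Both squares are smaller than $\mu$. Hence $u-v$ has the sign of the odd integer $2(j+m-a)+1$. That is, $w=u$ on the upper cells and $w=v$ on the lower cells. For $t>1$ let $c_{a,j}=t^{2w(a,j)}$.

Let $\{(a,j),(b,j)\}$ be an upper orbit, so that $a+b=j+m+1$. For every $j'\in[n_2]$,
\[
u(a,j')+u(b,j')=2(a-b)^2+2(j-j')^2-2\mu(a+b).
\]
Since $w\ge u$, with equality on the orbit, it follows that
\[
w(a,j')+w(b,j')\ge w(a,j)+w(b,j)+2(j-j')^2.
\]
Let $A_i=(c_{a,j}c_{b,j})^{1/2}S_{a,b}\otimes I$. Then \eqref{scaled} gives $\|C^{-1/2}A_iC^{-1/2}-M_i\|_2\le t^{-2}$.

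Let $\{(a,j),(a,l)\}$ be a lower orbit, so that $j+l=a-m$. For every $a'\in[n_1]$,
\[
v(a',j)+v(a',l)=2(j-l)^2+2(a-a')^2-2\mu(j+l+2m+1).
\]
As above, $A_i=(c_{a,j}c_{a,l})^{1/2}I\otimes S_{j,l}$ satisfies the same estimate. Choose $t$ with $kt^{-2}\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) We may assume that $n_1\ge n_2$. By Lemma \ref{lem:stair} and part (b) of Lemma \ref{lem:cube}, for each $\sigma$ there is a diagonal $C$ with
\[
\theta^\star(\rD(C,\rL))\ge k-2\sigma k(k+2).
\]
For small $\sigma$ the right side exceeds $n_1n_2/2$. Letting $\sigma\to0$ gives $\Theta(n_1,n_2)\ge k$.

\noindent (b) We may assume that $n\ge10$. Let $p=\lfloor n/5\rfloor$. By Behrend's theorem \cite{Beh46} there is a set $\Sigma\subset[p]$ of size $pe^{-O(\sqrt{\log p})}$ in which $s+s'=2s''$ implies $s=s'$. For $(j,s)\in[p]\times\Sigma$ put
\[
a=j+s,\qquad b=2p+j+2s,\qquad c_{a,j}=c_{b,j}=0.
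\]
Note that $a\le2p<b\le n$. Let all other diagonal entries of $C$ be $1$. The $k=p|\Sigma|$ pairs of cells $\{(a,j),(b,j)\}$ are disjoint.

Suppose that $a,b$ come from $(j,s)$, and that $c_{a,j'}=c_{b,j'}=0$. Then $j+s=j'+s'$ and $j+2s=j'+2s''$ for some $s',s''\in\Sigma$. Hence $s+s'=2s''$, and so $j'=j$. For $\tau>0$ let $C_\tau=C+\tau I$. By \eqref{scaled},
\[
\|C_\tau^{-1/2}(\tau S_{a,b}\otimes I)C_\tau^{-1/2}-S_{a,b}\otimes E_{j,j}\|_2\le\sqrt\tau.
\]
Thus for every $\sigma$ part (b) of Lemma \ref{lem:cube} applies to $C_\tau$, if $\tau$ is small. The domain $\rD(C_\tau,\rL)$ is a translate of $\rD(C,\rL)$. Therefore $\theta^\star(\rD(C,\rL))\ge p|\Sigma|$.
\end{proof}

\begin{corollary}\label{cor:lift}
Let $C$ be the cost constructed in part (a) of Theorem \ref{thm:lower}. If $\rD(C,\rL)$ is the image of a convex domain $\tilde\rD$ under an affine map $\pi$, then $\theta^\star(\tilde\rD)>n_1n_2/2-1$.
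\end{corollary}
\begin{proof}
Choose in $\tilde\rD$ a preimage of each vertex of $\mathrm{Q}$, and an open ball $\rB$ containing these points. A ball has a barrier with complexity value $1$, so $\theta^\star(\tilde\rD\cap\rB)\le\the\theta^\star(\tilde\rD)+1$. The domain $\rD'=\pi(\tilde\rD\cap\rB)$ satisfies the assumptions of part (b) of Lemma \ref{lem:cube}. Apply \eqref{image}.
\end{proof}

\subsection{The number of iterations of the interior point method}\label{subsec:steps}
\begin{proof}[Proof of Theorem \ref{thm:steps}]
Let $k=n(n+1)/2$. Since $n+1>\sqrt{n^2+1}$, we can fix $\sigma$ such that
\[
k_\sigma(n^2+1)\ge\tfrac n2\sqrt{n^2+1}.
\]
Lemma \ref{lem:stair} and part (a) of Lemma \ref{lem:cube} give $V$ and $A_i$ which satisfy \eqref{degen} with $\eta=\sigma/4$. Let $C$ be the projection of Lemma \ref{lem:cone}. Let $\rho_1,\rho_2$ be the marginals of $\rho=VV^*/\tr VV^*$.

An upper orbit in column $j$ contributes to $V$ a nonzero column of the form $\x\otimes\be_j$. A lower orbit in row $a$ contributes one of the form $\be_a\otimes\y$. Every column has an upper orbit, and every row $a\ge2$ has a lower orbit. The orbit $\{(1,1)\}$ contributes a multiple of $\be_1\otimes\be_1$. Hence $\rho_1,\rho_2\succ0$.

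As $C\succeq0$ and $C\rho=0$, we have $\kappa(C,R)=0$. The objective of \eqref{qdual} at $A\in\rL$ equals $\tr\rho A$. Thus $\tr V^*W_TV\ge-\delta\tr VV^*$. By part (b) of Lemma \ref{lem:barrier} and part (b) of Lemma \ref{lem:cone},
\[
T\sqrt{n^2+1}\,\log2\ \ge\ f(W_T)-f(W_0)\ \ge\ \tfrac n2\sqrt{n^2+1}\,\log\tfrac1\delta-c,
\]
where $c$ does not depend on $\delta$ or on $W_1,\ldots,W_T$. Since $\log2<1$, the theorem follows.
\end{proof}

\section{Quantum bi-partite optimal transport and a new barrier}\label{sec:bpupper}
The property of $\rL(n_1,n_2)$ that we exploit is the following. If $K_1\perp K_1'$ and $K_2\perp K_2'$, then
\begin{equation}\label{block}
\x^*H\x'=0\qquad\textrm{for } H\in\rL(n_1,n_2),\ \x\in K_1\otimes K_2,\ \x'\in K_1'\otimes K_2'.
\end{equation}
For $H\in\rL_1(n_1,n_2)$ the condition $K_2\perp K_2'$ suffices.

\subsection{Orthogonal pairs of subspaces}\label{subsec:orth}
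\begin{lemma}\label{lem:orth}
For $\gamma,\alpha\in(0,\frac12)$ there is $n_0$ such that the following holds for $n\ge n_0$ and $1\le k\le(\frac12-\gamma)n$. If $\cS,\cS'\subset\Gr(k,n)$ are Borel sets of measure at least $\alpha$, then some $K\in\cS$ is orthogonal to some $K'\in\cS'$.
\end{lemma}

The analog for coordinate subspaces with $k$ proportional to $n$ is false: take all those that contain $\be_1$. The proof combines two known ideas. The first is that, by hypercontractivity, a random subspace of small dimension meets a set of small measure, compare \cite{KR11}. The second is an isoperimetric inequality of the type of Margulis and Talagrand \cite{Mar74,Tal93}. We prove the versions that we need.

Recall Nelson's inequality \cite{Nel73}, in the following form. Let $\y,\y'$ be jointly Gaussian standard real vectors with $\E\,\y'\y^\top=rI$, where $0\le r\le1$. Then every Borel set $\Omega$ satisfies
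\begin{equation}\label{nelson}
\Prob(\y\in\Omega,\ \y'\in\Omega)\le\Prob(\y\in\Omega)^{2/(1+r)}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:orth}]
After halving $\alpha$ we may assume that $\cS$ and $\cS'$ are compact. Call a subspace of $\C^n$ \emph{good} if it contains a member of $\cS$. Let $\y,\bg_1,\bg_2,\ldots$ be independent standard Gaussian vectors in $\C^n=\R^{2n}$. Let $a_j$ be the probability that $\spn(\bg_1,\ldots,\bg_j)$ is good. For $j\le n$ this is the measure of the good subspaces in $\Gr(j,n)$. The sequence $a_j$ is nondecreasing, and $a_k\ge\alpha$.

It suffices to show that $a_{\lfloor n/2\rfloor}>\frac12$ for large $n$. Indeed, the same then holds for $\cS'$. Hence with positive probability a random subspace of dimension $\lfloor n/2\rfloor$ contains a member of $\cS$, while its orthogonal complement contains a member of $\cS'$.

Fix $j\in[k,n/2]$ with $a_j\le\frac12$. Set
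\[
s=\lceil32\log^3n\rceil,\qquad\Delta=a_{j+s}-a_j,\qquad G=(\bg_1,\ldots,\bg_j).
\]
Let $\phi(G)=1$ if $\spn G$ is not good, and $\phi(G)=0$ otherwise. Define
\[
p(G)=\phi(G)\,\Prob_\y\big(\spn(G,\y)\textrm{ is good}\big).
\]
Then $\E p=a_{j+1}-a_j\le\Delta$.

We claim first that
\begin{equation}\label{hit}
\Prob(p\ge n^{-2})\le9\Delta.
\end{equation}
Let $r=1/(2\log n)$. There are $n^2$ unit vectors $\bu_i\in\R^s$ with $|\bu_i^\top\bu_l|\le r$ for $i\ne l$. To see this, choose their coordinates independently from $\pm s^{-1/2}$. By Hoeffding's inequality, the probability of failure is less than $n^4e^{-sr^2/2}\le1$.

Fix $G$ with $p=p(G)\ge n^{-2}$. The set $\Omega$ of all $\y$ for which $\spn(G,\y)$ is good has Gaussian measure $p$, and $\Omega=-\Omega$. The vectors $\y_i=[\bg_{j+1}\cdots\bg_{j+s}]\bu_i$ are standard Gaussian, with pairwise correlations in $[-r,r]$. By \eqref{nelson},
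\[
\Prob(\y_i\in\Omega,\ \y_l\in\Omega)\le p^{2-2r}\le e^2p^2\qquad\textrm{for } i\ne l.
\]
The second moment inequality shows that some $\y_i$ lies in $\Omega$ with probability at least
\[
\frac{(n^2p)^2}{n^2p+e^2(n^2p)^2}\ge\frac1{1+e^2}>\frac19.
\]
In this event $\spn(\bg_1,\ldots,\bg_{j+s})$ is good, although $\spn G$ is not. This proves \eqref{hit}.

Next we bound $\Var\phi$. Let $\phi_i=\E(\phi\mid\bg_1,\ldots,\bg_i)$, and let $G^{(i)}$ be $G$ with $\bg_i$ replaced by $\y$. Set
\[
d_i=\phi_i(G)-\phi_i(G^{(i)}),\qquad q_i=\E_\y d_i^2,\qquad Q=\sum_{i=1}^jq_i.
\]
Since $\E_\y d_i=\phi_i-\phi_{i-1}$, we have $\Var\phi=\sum_i\E\,\phi(G)d_i$. Exchanging $\bg_i$ and $\y$ shows that $\E\,\phi(G)\phi(G^{(i)})d_i=0$. As $\spn G^{(i)}\subset\spn(G,\y)$, we also have $\E_\y\,\phi(G)(1-\phi(G^{(i)}))\le p(G)$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{var}
\Var\phi=\sum_{i=1}^j\E\,\phi(G)\big(1-\phi(G^{(i)})\big)d_i\le\sum_{i=1}^j\E\sqrt{pq_i}\le\sqrt n\;\E\sqrt{pQ}.
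\end{equation}
The variable $q_i\in[0,1]$ depends only on $\bg_1,\ldots,\bg_i$. By the orthogonality of martingale differences,
\[
\E\Big(\sum_{l>i}q_l\ \Big|\ \bg_1,\ldots,\bg_i\Big)=2\Var(\phi\mid\bg_1,\ldots,\bg_i)\le\tfrac12.
\]
Hence $\E Q\le\frac12$, and
\[
\E Q^2=\sum_{i=1}^j\E\,q_i\Big(q_i+2\sum_{l>i}q_l\Big)\le2\,\E Q\le1.
\]
Split the last expectation in \eqref{var} according to whether $p<n^{-2}$. H\"older's inequality and \eqref{hit} give
\[
\E\sqrt{pQ}\le n^{-1}+(\E p)^{1/2}(\E Q^2)^{1/4}\,\Prob(p\ge n^{-2})^{1/4}\le n^{-1}+\sqrt3\,\Delta^{3/4}.
\]

On the other hand, $\Var\phi=a_j(1-a_j)\ge\alpha/2$. For large $n$ it follows that $a_{j+s}-a_j\ge cn^{-2/3}$, where $c>0$ depends only on $\alpha$. If $a_{\lfloor n/2\rfloor}\le\frac12$, this applies to all $j=k,k+s,k+2s,\ldots$ not exceeding $n/2$. There are at least $\gamma n/s$ such $j$. Hence $c\gamma n^{1/3}\le s$, which is false for large $n$.
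\end{proof}

\subsection{Self-concordance of the new barrier}\label{subsec:sc}
Let $\rL$ and $K$ be as in case (a) or (b) of Theorem \ref{thm:upper}. For $Z\succ0$ and $H\in\rH_N$, let $\Pi$ be the orthogonal projection on $Z^{1/2}K$, and set
\[
M=Z^{-1/2}HZ^{-1/2},\qquad M(K)=\Pi M\Pi.
\]

\begin{lemma}\label{lem:small}
For $\gamma\in(0,\frac14)$ and $\varepsilon\in(0,1)$ there is $n_0$ such that in both cases
\[
\E\|M(K)\|_2\le\varepsilon\|M\|_F\qquad\textrm{for all } Z\succ0,\ H\in\rL.
\]
\end{lemma}
\begin{proof}
Assume that $\|M\|_F=1$, and let $\eta=\varepsilon/10$. Let $P$ be the spectral projection of $M$ for the eigenvalues of modulus greater than $\eta$. Its rank is at most $\eta^{-2}$. Hence the unit ball of its range is covered by closed balls $\rB_1,\ldots,\rB_\nu$ of radius $\eta$, where $\nu$ depends only on $\varepsilon$. Take $n_0$ from Lemma \ref{lem:orth} with $\alpha=\varepsilon/(4\nu)$.

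Let $\cS_l$ be the compact set of those $K$ for which $Z^{1/2}K$ contains a unit vector $\bv$ with
\begin{equation}\label{class}
|\bv^*M\bv|\ge5\eta,\qquad P\bv\in\rB_l.
\end{equation}
We claim that $\cS_l$ has measure less than $2\alpha$. Suppose not. In case (b), Lemma \ref{lem:orth} gives $K,K'\in\cS_l$ with $K_2\perp K_2'$. In case (a), consider the subspaces $K_1$ whose fiber $\{K_2:K_1\otimes K_2\in\cS_l\}$ has measure at least $\alpha$. They form a set of measure at least $\alpha$, which therefore contains a pair $K_1\perp K_1'$. Apply Lemma \ref{lem:orth} to their two fibers to obtain $K_2\perp K_2'$.

In both cases \eqref{block} shows that the corresponding vectors in \eqref{class} satisfy $\bv^*M\bv'=0$. Hence
\[
|\bv^*M\bv|\le\|M(\bv-\bv')\|\le\|P(\bv-\bv')\|+\eta\|\bv-\bv'\|\le4\eta,
\]
which is a contradiction.

If $\|M(K)\|_2\ge5\eta$ then $K$ belongs to some $\cS_l$. Since always $\|M(K)\|_2\le1$, we deduce that $\E\|M(K)\|_2\le5\eta+2\alpha\nu=\varepsilon$.
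\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The function $F$ is smooth, because the Grassmannians are compact. Let the columns of $U$ be an orthonormal basis of $K$. Then the columns of $Z^{1/2}U(U^*ZU)^{-1/2}$ are an orthonormal basis of $Z^{1/2}K$. It follows that
\[
\det(Z+sH)_K=\det Z_K\,\det(I+sM(K)).
\]
Thus the second and third derivatives of $F$ at $Z$ in the direction $H$ are
\begin{equation}\label{derF}
\begin{aligned}
F_2&=\tr M^2-(1-\gamma)\,\E\tr M(K)^2,\\
F_3&=-2\big(\tr M^3-(1-\gamma)\,\E\tr M(K)^3\big).
\end{aligned}
\end{equation}

As $\|M(K)\|_F\le\|M\|_F$, we have $F_2\ge\gamma\|M\|_F^2$ for all $H\in\rH_N$. Hence $F$ and $F+\gamma\log\det$ are convex on the positive definite cone. The second function is therefore bounded below on bounded sets. Consequently $F(Z)\to\infty$ when $Z$ tends to a singular matrix.

Let $\theta=N-(1-\gamma)\dim K$. Then $F(tZ)=F(Z)-\theta\log t$. Differentiation gives $F''(Z)[Z,H]=-F'(Z)[H]$ and $F''(Z)[Z,Z]=\theta$. The Cauchy--Schwarz inequality for the form $F''(Z)$ yields
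\begin{equation}\label{thetaF}
(F'(Z)[H])^2\le\theta F_2.
\end{equation}

It remains to show that
\begin{equation}\label{scF}
|F_3|\le2(1+\gamma)F_2^{3/2}\qquad\textrm{for }H\in\rL.
\end{equation}
Indeed, \eqref{thetaF} and \eqref{scF} imply that $f$ is a barrier with $\theta(f)\le(1+\gamma)^2\theta$. Fix $\varepsilon\in(0,1)$ such that
\begin{equation}\label{choice}
(1+2\sqrt\varepsilon/\gamma)^{3/2}+2\sqrt\varepsilon\,\gamma^{-3/2}\le1+\gamma,
\end{equation}
and take $n_0$ from Lemma \ref{lem:small}. We may assume that $\|M\|_F=1$, so that $F_2\ge\gamma$.

Write $M=M'+M''$, where $M'$ is the spectral part of $M$ for the eigenvalues of modulus greater than $\sqrt\varepsilon$. Let $b=\|M'\|_F^2$. The trace norm of $M'$ is at most $1/\sqrt\varepsilon$, and $\|M''\|_F^2=1-b$. Therefore
\[
\|M(K)\|_F^2=\tr M(K)(M'+M'')\le\frac{\|M(K)\|_2}{\sqrt\varepsilon}+\frac{\|M(K)\|_F^2+1-b}{2}.
\]
By Lemma \ref{lem:small}, $\E\|M(K)\|_F^2\le1-b+2\sqrt\varepsilon$. Now \eqref{derF} gives $b\le F_2+2\sqrt\varepsilon$. Furthermore,
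\[
|\tr M^3|\le b^{3/2}+\sqrt\varepsilon,\qquad \E|\tr M(K)^3|\le\E\|M(K)\|_2\le\varepsilon.
\]
Combining these inequalities we obtain
\[
\tfrac12|F_3|\le(F_2+2\sqrt\varepsilon)^{3/2}+2\sqrt\varepsilon.
\]
Divide by $F_2^{3/2}$, and use $F_2\ge\gamma$ and \eqref{choice}, to deduce \eqref{scF}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
In Theorem \ref{thm:upper} the ratio $\dim K/N$ tends to $(\frac12-\gamma)^2$ in case (a), and to $\frac12-\gamma$ in case (b). Since $\gamma$ is arbitrary, both upper bounds follow.

The lower bound in (a) is Theorem \ref{thm:lower}. For (b), apply part (b) of Lemma \ref{lem:cube} to the upper orbits of Lemma \ref{lem:stair}, and let $\sigma\to0$. This gives $\Theta_1(n_1,n_2)\ge n_1n_2/2-n_2^2/4$ for $n_1\ge n_2\ge2$.
\end{proof}

\section{Quantum multi-partite optimal transport}\label{sec:mp}
To reach the bound \eqref{univ} we must use the real and the imaginary parts of the off-diagonal entries separately.

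\begin{lemma}\label{lem:full}
If $r\ge4p$, then $\rL_1(p,r)$ degenerates to a diagonal of order $p^2$.
\end{lemma}
\begin{proof}
Choose orthonormal vectors $\bff_j,\bff_j'\in\C^r$ for $2\le j\le2p$. Let $P_j$ be the orthogonal projection on $\spn(\bff_j,\bff_j')$. For $t>1$ set
\[
T=\sum_{a=1}^p\sum_{j=2}^{2p}t^{-(2a-j)^2}E_{a,a}\otimes P_j.
\]
For $a,b\in[p]$ with $a<b$ define
\begin{align*}
X_{a,b}&=E_{a,b}+E_{b,a},& \bu_{a,b}&=2^{-1/2}(\be_a+\be_b)\otimes\bff_{a+b},\\
X_{b,a}&=\bi(E_{b,a}-E_{a,b}),& \bu_{b,a}&=2^{-1/2}(\be_a+\bi\be_b)\otimes\bff_{a+b}',
\end{align*}
where $\bi=\sqrt{-1}$. Let also $X_{a,a}=E_{a,a}$ and $\bu_{a,a}=\be_a\otimes\bff_{2a}$. For all $a,b\in[p]$ put $A_{a,b}=t^{2(a-b)^2}X_{a,b}\otimes I_r$. Since
\[
(2a-j)^2+(2b-j)^2=2(a-b)^2+2(a+b-j)^2,
\]
we have $TA_{a,b}T\to X_{a,b}\otimes P_{a+b}$ as $t\to\infty$.

Let $U$ be the matrix whose columns are the $p^2$ vectors $\bu_{a,b}$. The matrix $X_{a,b}\otimes P_{a+b}$ fixes the unit vector $\bu_{a,b}$. It annihilates all columns of $U$ other than $\bu_{a,b}$ and $\bu_{b,a}$. For $a\ne b$ these two vectors are orthogonal, and $\bu_{b,a}^*(X_{a,b}\otimes P_{a+b})\bu_{b,a}=0$. Hence $U^*(X_{a,b}\otimes P_{a+b})U$ is the diagonal matrix unit indexed by $(a,b)$. Thus $V=TU$ satisfies \eqref{degen} for large $t$.
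\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
The domain $\rD(C,\rL)$ contains no line, so the upper bounds follow from \eqref{univ}. Part (a) now follows from Lemmas \ref{lem:full} and \ref{lem:cone}.

For part (b), write $\C^n$ as an orthogonal sum $\mathcal{U}\oplus\mathcal{V}$, where $\dim\mathcal{U}=p=n-q$ and $\dim\mathcal{V}=q$. The subspaces
\[
\mathcal{W}_i=\mathcal{V}^{\otimes(i-1)}\otimes\mathcal{U}\otimes\mathcal{V}^{\otimes(d-i)},\qquad i\in[d],
\]
are mutually orthogonal. Suppose that $X_i\in\rH_n$ vanishes on $\mathcal{V}$. Then $\hat X_i$ vanishes on $\mathcal{W}_l$ for $l\ne i$. On $\mathcal{W}_i$ it acts as $X_i|_{\mathcal{U}}\otimes I_r$, where $r=q^{d-1}\ge4p$.

Apply Lemma \ref{lem:full} in each $\mathcal{W}_i$, and place the $d$ resulting matrices $V$ side by side. It follows that $\rL(n,\ldots,n)$ degenerates to a diagonal of order $dp^2$. Part (a) of Lemma \ref{lem:cone} gives the lower bound. The last assertion holds because $q\le\lceil2\sqrt n\rceil$.
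\end{proof}

\begin{thebibliography}{99}
\bibitem{Beh46} F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression, \emph{Proc. Nat. Acad. Sci. USA} 32 (1946), 331--332.
\bibitem{Cha09} R. Chares, \emph{Cones and interior-point algorithms for structured convex optimization involving powers and exponentials}, Ph.D. thesis, Universit\'e catholique de Louvain, 2009.
\bibitem{CEFZ23} S. Cole, M. Eckstein, S. Friedland and K. \.Zyczkowski, On quantum optimal transport, \emph{Math. Phys. Anal. Geom.} 26 (2023), arXiv:2105.06922.
\bibitem{FS23} H. Fawzi and J. Saunderson, Optimal self-concordant barriers for quantum relative entropies, \emph{SIAM J. Optim.} 33 (2023), arXiv:2205.04581.
\bibitem{Fri25} S. Friedland, Barrier relaxations of the classical and quantum optimal transport problems, arXiv:2505.10667.
\bibitem{GT98} O. G\"uler and L. Tun\c{c}el, Characterization of the barrier parameter of homogeneous convex cones, \emph{Math. Program.} 81 (1998), 55--76.
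\bibitem{HSF24} K. He, J. Saunderson and H. Fawzi, Interior point methods for structured quantum relative entropy optimization problems, arXiv:2407.00241.
\bibitem{KR11} B. Klartag and O. Regev, Quantum one-way communication can be exponentially stronger than classical communication, \emph{Proc. 43rd STOC} (2011), 31--40.
\bibitem{KRS09} R. K\"onig, R. Renner and C. Schaffner, The operational meaning of min- and max-entropy, \emph{IEEE Trans. Inform. Theory} 55 (2009), 4337--4347.
\bibitem{LS19} Y. T. Lee and A. Sidford, Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves, arXiv:1910.08033.
\bibitem{LY21} Y. T. Lee and M.-C. Yue, Universal barrier is $n$-self-concordant, \emph{Math. Oper. Res.} 46 (2021), 1129--1148.
\bibitem{Mar74} G. A. Margulis, Probabilistic characteristics of graphs with large connectivity, \emph{Problemy Peredachi Informatsii} 10 (1974), 101--108.
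\bibitem{Nel73} E. Nelson, The free Markoff field, \emph{J. Funct. Anal.} 12 (1973), 211--227.
\bibitem{Nes18} Yu. Nesterov, \emph{Lectures on Convex Optimization}, 2nd ed., Springer, 2018.
\bibitem{NN94} Yu. Nesterov and A. Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, 1994.
\bibitem{Ren01} J. Renegar, \emph{A Mathematical View of Interior-Point Methods in Convex Optimization}, SIAM, 2001.
\bibitem{RS78} I. Z. Ruzsa and E. Szemer\'edi, Triple systems with no six points carrying three triangles, \emph{Colloq. Math. Soc. J\'anos Bolyai} 18 (1978), 939--945.
\bibitem{SZ26} Z. Song and R. Zhang, A matrix Lee--Sidford barrier and faster semidefinite programming, arXiv:2611.30757.
\bibitem{Str87} V. Strassen, Relative bilinear complexity and matrix multiplication, \emph{J. Reine Angew. Math.} 375/376 (1987), 406--443.
\bibitem{Tal93} M. Talagrand, Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem, \emph{Geom. Funct. Anal.} 3 (1993), 295--314.
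\end{thebibliography}

\appendix
\section{Self-concordant barriers}\label{sec:ipm}
A convex domain is a nonempty open convex subset of a finite dimensional real vector space.

\begin{definition}
A convex $\mathrm{C}^3$ function $f$ on a convex domain $\rD$ is a \emph{barrier} if it tends to $\infty$ at every boundary point of $\rD$, and if for some $\theta<\infty$
\[
|f'''(\x)[\bh,\bh,\bh]|\le2\|\bh\|_\x^3,\qquad |f'(\x)[\bh]|\le\sqrt\theta\,\|\bh\|_\x
\]
for all $\x\in\rD$ and all $\bh$. Here $\|\bh\|_\x^2=f''(\x)[\bh,\bh]$. The least such $\theta$ is the \emph{complexity value} $\theta(f)$.
\end{definition}

An $a$-self-concordant barrier in the sense of \cite{Fri25} takes this form after division by $a$, with the same complexity value.

The sum of two barriers is a barrier for the intersection of their domains, and its complexity value is at most the sum of theirs. Minimizing a barrier of a bounded domain $\rD$ over the fibers of a surjective affine map $\pi$ gives a barrier for $\pi(\rD)$, and does not increase the complexity value \cite[Chapter 5]{Cha09}. Thus
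\begin{equation}\label{image}
\theta^\star(\pi(\rD))\le\theta^\star(\rD).
\end{equation}
This inequality is used only in Corollary \ref{cor:lift}.

\begin{lemma}\label{lem:barrier}
Let $f$ be a barrier for $\rD$, let $\theta=\theta(f)$, and let $\x\in\rD$.
\begin{enumerate}[(a)]
\item If $r=\|\bh\|_\x<1$, then $\x+\bh\in\rD$, and $\|\bh\|_{\x+s\bh}\le r/(1-sr)$ for $s\in[0,1]$.
\item If $\|\bh\|_\x\le\frac12$, then $f(\x+\bh)\le f(\x)+\sqrt\theta\log2$.
\item If $\y$ lies in the closure of $\rD$, then
\[
f'(\x)[\y-\x]\le\theta,\qquad f\big(\tfrac12(\x+\y)\big)\le f(\x)+\theta\log2.
\]
\item If $\x+\bh\notin\rD$ and $\x-\sigma^{-1}\bh\in\rD$ for some $\sigma>0$, then
\[
f'(\x)[\bh]\ge1-2\sigma(\theta+1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (c) are contained in \cite[Theorem 2.1.1 and Proposition 2.3.2]{NN94}. Part (b) follows from (a) by integrating $f'(\x+s\bh)[\bh]\le\sqrt\theta/(2-s)$ over $[0,1]$.

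For (d) let $g(s)=f(\x+s\bh)$ on $[-1/\sigma,0]$, and let $s_1=-1/(2\sigma)$. As $\x+\bh\notin\rD$, part (a) gives $g''(s)\ge(1-s)^{-2}$. Part (c), applied at $\x+s_1\bh$ with $\y=\x-\sigma^{-1}\bh$, gives $g'(s_1)\ge-2\sigma\theta$. Hence
\[
g'(0)\ge-2\sigma\theta+\int_{s_1}^0\frac{ds}{(1-s)^2}=-2\sigma\theta+\frac1{1+2\sigma}\ge1-2\sigma(\theta+1).\qedhere
\]
\end{proof}

\end{document}
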